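# The Price of Sampling Clients Without Replacement in Asynchronous Federated Learning with Non-Convex Objectives and Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract—** Federated learning trains a shared model on data that remain with the clients. In its asynchronous form, the server contacts a few clients per round and receives replies that are noisy, heterogeneous and stale. Clients are often sampled without replacement, so that each participates once per epoch, because this reduces variance. This paper determines how many rounds such a system needs to find an $\epsilon$-stationary point of a smooth non-convex objective when each visit yields one stochastic gradient. The upper and lower bounds agree up to universal constants, jointly in staleness, noise, heterogeneity, cohort size and the number of clients $C$. They require two logarithmic side conditions and exclude a constant-factor window around one threshold. The lower bound holds for every randomized server, even one that chooses the client order.

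As $\epsilon$ decreases, the cost can pass through four regimes, of orders $\epsilon^{-4}$, $\epsilon^{-6}$, $\sqrt C\epsilon^{-3}$ and $C^{3/4}\epsilon^{-2}$. In particular, every aggregation rule without replacement can be polynomially slower than plain stochastic gradient descent (SGD) with replacement. The construction also shows that the $\epsilon^{-4}$ rate of SGD is optimal for single-query methods when every sample loss is smooth, which answers a question of Arjevani et al.

**Impact Statement—** Aggregation rules and sampling schemes are usually compared through upper bounds, which cannot show that one design is worse than another. This work gives the best worst-case guarantee that any server can obtain under once-per-epoch participation. Staleness has an additive cost. Sampling without replacement has a multiplicative cost, because the model can memorize which clients have already been used.

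**Index Terms—** Asynchronous Federated Learning, Client Sampling, Random Reshuffling, Non-Convex Optimization, Lower Bounds.

## I. Introduction

Federated learning (FL) lets many devices fit one model without pooling their data [2]. Only a small cohort is reachable in each round, local datasets differ, and replies arrive late. Asynchronous FL accepts these late replies and relies on the server to combine them sensibly.

Forootani and Iervolino [1] study this setting for non-convex client objectives. They ask how staleness, variance and heterogeneity govern convergence, how stale updates should be aggregated, and whether clients should be chosen with or without replacement. Their algorithm leaves the aggregation function unspecified. Their analysis follows a random permutation of the clients and uses the smaller variance of sampling without replacement.

We ask what the best possible aggregation function achieves when clients are visited along such permutations. Here "without replacement" means that no client returns until all have participated. "With replacement" means that different rounds are sampled independently.

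### A. Literature Review

Let $L$ be the smoothness constant of the clients, $\Delta$ the initial gap, and $\nu^2$ the variance of the client gradients. With exact client gradients, random reshuffling uses
$$O\big(CL\Delta\epsilon^{-2}+\sqrt C\,L\Delta\nu\epsilon^{-3}\big)$$
gradients [3], [4]. Related guarantees exist for sequential FL [5], once-per-epoch participation [6] and asynchronous methods [7]. Variance reduction removes the second term [9], [10]. For smooth convex objectives, the guarantee of reshuffling is never worse than that of SGD [8]. A recent survey [11] lists lower bounds for non-convex reshuffling, centralized or federated, as open. It also notes that all the lower bounds it collects concern particular algorithms.

With replacement, SGD uses $O(L\Delta\nu^2\epsilon^{-4})$ gradients [12], and SAGA uses $O(C+C^{2/3}L\Delta\epsilon^{-2})$ [13]. Methods that query a client at two points reach $O(C+\sqrt C L\Delta\epsilon^{-2})$ [14], [15], which is optimal under unrestricted access [16]. Arjevani et al. [17] proved that $\epsilon^{-4}$ is optimal for general noise. They left open whether it remains optimal for smooth sample losses queried once.

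For delayed gradients on a single objective, the delay is known to enter additively [18], [19]. Wall-clock models are treated in [20].

Our lower bound uses chain constructions and random rotations [17], [21], [22]. The idea that an adversary can learn the used sample from an algorithm's outputs comes from adaptive data analysis [23], [24]. Iterates that encode the sample appear in non-smooth lower bounds for specific gradient methods [25], [26]. The new task here is to force this encoding on every algorithm, using smooth losses, and to accumulate it over many steps.

### B. Contributions

- We determine the *minimax number of rounds* without replacement (Theorem 2). Table I shows the noiseless case.
- We prove the lower bound for *arbitrary randomized servers*. It covers every staleness weighting, learning-rate schedule, use of memory and choice of permutations.
- We give a *matching algorithm* built from minibatching and the control variates of [27]. It deliberately discards replies. With no heterogeneity bound, it improves the factor $C$ in [9], [10] to the optimal $C^{3/4}$.
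- We show that sampling without replacement can cost a factor $C^{1/3}$ more than SGD with replacement (Corollary 1), and we answer the *single-query question* of [17] (Corollary 2).

**Table I.** Optimal number of visits for exact client gradients, one client per round, no delay, and $\nu\ge\epsilon$. Short and long runs are defined in Section III.

| Regime | Visits, up to constants |
|---|---|
| Short run | $L\Delta\nu^2/\epsilon^4$ |
| Long run, $\nu/\epsilon\le C^{1/6}$ | $C+L\Delta\nu^4/\epsilon^6$ |
| Long run, $C^{1/6}\le\nu/\epsilon\le C^{1/4}$ | $C+\sqrt C\,L\Delta\nu/\epsilon^3$ |
| Long run, $\nu/\epsilon\ge C^{1/4}$ | $C+C^{3/4}L\Delta/\epsilon^2$ |

Section II collects preliminaries, and Section III states the problem and the algorithm. Sections IV and V prove the upper and lower bounds. Section VI compares the sampling schemes, and Section VII concludes. Two technical proofs are in the Appendix.

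## II. Preliminaries

### A. Notation

There are $C$ clients, indexed by $c\in[C]$, and $J$ of them are contacted per round. For simplicity, $J$ divides $C$. Norms of vectors and tensors are Euclidean, and derivatives are measured in operator norm. The symbols $O,\Omega,\Theta$ hide universal constants.

For a Euclidean space $X$, let $\operatorname{Sym}(X)\subset X\otimes X$ be the symmetric matrices on $X$. We write $Z=Z^+-Z^-$ for the decomposition into positive and negative parts. The maps $Z\mapsto Z^\pm$ are $1$-Lipschitz, and $\nabla\frac12\|Z^\pm\|^2=\pm Z^\pm$. If $Z\in\operatorname{Sym}(X')$ for a subspace $X'$, then $Z^\pm\in\operatorname{Sym}(X')$. Positive semidefinite matrices have non-negative inner products.

### B. Review of some probabilistic results

If $\sum_c d_c=0$ and $S$ is a uniformly random subset of $[C]$ of fixed size, then
$$\mathbb E\Big\|\sum_{c\in S}d_c\Big\|^2\le\frac{|S|}{C}\sum_c\|d_c\|^2.\tag{1}$$
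We also use the orthogonality of martingale differences and the following result.

**Fact 1** ([17]). *Suppose that $L\Delta/\epsilon^2$ exceeds a universal constant. Consider a randomized algorithm that achieves $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ for every $L$-smooth $f$ with initial gap at most $\Delta$, in every dimension, and for every unbiased gradient oracle of variance at most $\sigma^2$. It makes $\Omega(L\Delta\sigma^2/\epsilon^4)$ oracle calls.*

### C. Definitions and main assumptions

Let $\mathcal L_c:\mathbb R^d\to\mathbb R$ be the objective of client $c$, and let $\mathcal L=\frac1C\sum_c\mathcal L_c$.

**Assumption 1.** Each $\nabla\mathcal L_c$ is $L$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Assumption 2.** A visit to client $c$ at $\theta$ returns an unbiased estimate of $\nabla\mathcal L_c(\theta)$. It uses fresh randomness and has variance at most $\sigma^2$.

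**Assumption 3.** For all $\theta$, $\frac1C\sum_c\|\nabla\mathcal L_c(\theta)-\nabla\mathcal L(\theta)\|^2\le\nu^2$. The value $\nu=\infty$ is allowed.

**Assumption 4.** A reply requested in round $j$ arrives by the end of round $j+\tau_{\max}$.

## III. Problem Formulation

Time is divided into epochs of $C/J$ rounds. Each epoch has a fresh uniform permutation of the clients. In every round:

1. *Model dispatch:* the server sends a model to the next $J$ clients.
2. *Local computation:* each of them computes one stochastic gradient at that model.
3. *Aggregation:* the server applies an arbitrary measurable, possibly randomized, rule to everything it has received.

Let $\mathcal J^*$ be the least number of rounds in which some server, knowing the parameters, guarantees $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$ in every dimension under Assumptions 1–4. Our lower bound remains valid if the server sends different models to different clients and chooses the order within each epoch adaptively.

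Define
$$K=\frac{L\Delta}{\epsilon^2},\qquad s=\frac{\sigma^2}{\epsilon^2},\qquad h=\frac{\nu^2}{\epsilon^2},$$
$$b_0=1+s+h,\qquad b=1+s+\min\{h,\sqrt C\},$$
$$Q=\min\big\{b(1+h),\ \sqrt{Cb}\big\},\qquad \Lambda=Kb_0\big(1+\min\{h,K\}\big).$$
Let $c_0>0$ be a sufficiently small universal constant. A run is **short** if $\Lambda\le c_0C$, and **long** if $\Lambda\ge C/c_0$. We work under the side conditions
$$K\ge c_0^{-1}\ln(2C),\qquad s\le C/\ln^2(2C).\tag{2}$$
Larger noise is discussed after Theorem 2.

Algorithm 1 limits the number of clients that influence the model within an epoch. The remaining clients then stay representative of the population.

> **Algorithm 1: Phased aggregation**
>
> **Input:** phase length $k$, batch size $m$, and whether to use a table. Start at $0$.
>
> Repeat for $\lceil 8K/k\rceil$ phases:
>
> 1. Wait for the start of an epoch. Call the current model $\theta_0$.
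> 2. With a table, dispatch $\theta_0$ for that whole epoch, wait $\tau_{\max}$ rounds, and store the replies $a_c$. Without a table, set $a_c=0$. Put $\bar a=\frac1C\sum_c a_c$.
> 3. For $t=0,\dots,k-1$, dispatch $\theta_t$ for $\lceil m/J\rceil+\tau_{\max}$ rounds. Keep only the replies $\mathbf q_c$ of the first $m$ visits, and set
> $$g_t=\bar a+\frac1m\sum_{\text{kept}}(\mathbf q_c-a_c),\qquad \theta_{t+1}=\theta_t-\frac{g_t}{2L}.$$
>
> **Output:** a uniformly random $\theta_t$, $t<k$, from a uniformly random phase.

## IV. Convergence Analysis

We first bound the error of the aggregated direction, then derive descent, and finally choose $k$ and $m$.

**Lemma 1 (Aggregation error).** *Suppose that one of the following holds:*

- *(A) there is no table, $m\ge32b_0$, and $km(1+h)\le C/32$;*
- *(B) there is no table, $m\ge32b_0$, and $k^2m\le C/16$;*
- *(C) there is a table, $m\ge32(s+k^2)$, and $k^2m\le C/16$.*

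*Then, in each phase and with $D_t=\mathbb E\|\theta_t-\theta_0\|^2$,*
$$\mathbb E\|g_t-\nabla\mathcal L(\theta_t)\|^2\le\frac{\epsilon^2}{2}+\frac{L^2D_t}{k^2}.\tag{3}$$

*Proof.* Put
$$d_c(\theta)=\nabla\mathcal L_c(\theta)-\nabla\mathcal L(\theta)-a_c+\bar a,\qquad V_t=\frac1C\sum_c\|d_c(\theta_t)\|^2.$$
The $d_c$ sum to zero and are $2L$-Lipschitz. Without a table, $V_t\le\nu^2$. With a table, $\mathbb EV_0\le\sigma^2$ and $\mathbb EV_t\le2\sigma^2+2L^2D_t$.

The visits kept in step 3 occupy deterministic positions in permutations that are independent of $\theta_0$ and the table. Given these data and the earlier kept visits, the next kept client is uniform on $[C]\setminus S$. Here $S$ is the set of clients already kept in its epoch, and $|S|\le km\le C/2$.

The corresponding summand of the error has conditional second moment at most $\sigma^2+2V_t$. Its conditional mean is
$$\beta=-\frac1{C-|S|}\sum_{c\in S}d_c(\theta_t).$$
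Separating the martingale part from these means gives
$$\mathbb E\|g_t-\nabla\mathcal L(\theta_t)\|^2\le\frac2m(\sigma^2+2\mathbb EV_t)+2\max\mathbb E\|\beta\|^2,\tag{4}$$
where the maximum is over the batch.

Cauchy–Schwarz gives $\|\beta\|^2\le4kmV_t/C$. In case (A), (4) is therefore at most $\epsilon^2/8+\epsilon^2/4$.

In cases (B) and (C), compare $d_c(\theta_t)$ with $d_c(\theta_0)$ and apply (1):
$$\mathbb E\|\beta\|^2\le\frac{8km}{C^2}\mathbb EV_0+\frac{32k^2m^2}{C^2}L^2D_t\le\frac{\mathbb EV_0}{4m}+\frac{L^2D_t}{8k^2}.$$
Thus (4) is at most $\epsilon^2/4+L^2D_t/(4k^2)$ in case (B), and at most $11\sigma^2/m+L^2D_t/(2k^2)$ in case (C). Both imply (3). ∎

**Lemma 2 (Descent).** *If (3) holds, the output satisfies $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$.*

*Proof.* Smoothness and polarization give, as in [15],
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac{\|\nabla\mathcal L(\theta_t)\|^2}{4L}-\frac L2\|\theta_{t+1}-\theta_t\|^2+\frac{\|g_t-\nabla\mathcal L(\theta_t)\|^2}{4L}.$$
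Within a phase, $\sum_{t<k}D_t\le k^2\sum_{t<k}\mathbb E\|\theta_{t+1}-\theta_t\|^2$. The negative displacement term therefore absorbs the drift term in (3). Summing over all $n\ge8K$ steps bounds the average expected squared gradient by $4L\Delta/n+\epsilon^2/2\le\epsilon^2$. ∎

### A. Tuning the phase length

**Theorem 1.** *Under (2),*
$$\mathcal J^*=O\Big(\frac CJ+K\Big(1+\tau_{\max}+\frac QJ\Big)\Big).$$
*For a short run, $\mathcal J^*=O\big(K(1+\tau_{\max}+b_0/J)\big)$.*

*Proof.* For a short run, use one phase without a table, with $k=\lceil8K\rceil$ and $m=\lceil32b_0\rceil$. Condition (A) holds if $h\le K$, and (B) holds otherwise. This takes $k(\lceil m/J\rceil+\tau_{\max})$ rounds.

In general, take $m=\lceil32b\rceil$. If $h\le\sqrt C$, then $b=b_0$, and we use the better of (A) and (B). If $h>\sqrt C$, then $Q=\sqrt{Cb}$, and we use (C). Its requirement on $m$ holds because $k^2m\le C/16$ implies $k^2\le\sqrt C$.

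In both cases, every integer $k\ge1$ up to a small constant multiple of $C/Q$ is allowed. Choose the largest one, capped at $\lceil8K\rceil$. Since $km\le C$, a phase lasts $O(C/J+k(1+\tau_{\max}))$ rounds. This gives the claim.

If no integer is allowed, then $Q=\Omega(C)$. In that case, average each gradient over $1+\lceil2s/C\rceil=O(1)$ whole epochs. Its mean squared error is at most $\epsilon^2/2$, so Lemma 2 applies. ∎

## V. Lower Bound

The hard objective is a chain of $P$ segments. A segment hides $k$ orthogonal directions. Every reply is masked by a vector of length $\rho$ specific to its client, so learning one direction requires combining about $\rho^2$ clients.

The objective stamps the identities of those clients into the model. Repeated tensor squaring then amplifies the stamps. Finally, the gradient leading out of the segment is given only to the stamped clients. There are $\Omega(k\rho^2)$ of them, enough to carry this gradient while remaining smooth, and none can be contacted again in the same epoch.

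### A. The hard instance

The universal constants $\kappa\le\frac14$, $\lambda$ and $1/k_0$ are chosen sufficiently small, in this order. The parameters are integers $P\ge1$ and $k\ge k_0\ln(2C)$, and reals $\rho\ge1$ and $N\in[C/k,C]$.

In **type S**, the mask is stochastic noise. In **type H**, it is part of the client objective, and we also require $\rho\le\lambda\sqrt C$ and, unless $P=1$, $\rho\le k$. We call such parameters *admissible*.

**Elementary functions.** Fix a smooth $\psi$ that equals $1$ on $(-\infty,\frac14]$, equals $0$ on $[\frac12,\infty)$, and has negative derivative in between. Define
$$\Phi(t)=\int_0^t\big(1-\psi(r/\kappa)\big)\,dr,\qquad \phi_\ell(t)=\Phi(t)-\Phi(t-\ell),$$
$$\operatorname{sat}(t)=\int_0^t\psi(|r|/4)\,dr,\qquad \pi(Z)=\big(1-\psi(\|Z\|)\big)\frac Z{\|Z\|},\quad \pi(0)=0.$$
Both $\Phi$ and $\phi_\ell$ vanish for $t\le\kappa/4$ and have derivatives in $[0,1]$. We have $\Phi'=1$ on $[\kappa/2,\infty)$, $\phi_\ell'=1$ on $[\kappa/2,\ell]$, and $0\le\phi_\ell\le\ell$. Also, $|\operatorname{sat}|\le2$ and $\operatorname{sat}(t)=t$ on $[-1,1]$.

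For a real vector $a$, put
$$\gamma_j(a)=\psi\Big(\sum_{l<j}(3-a_l)_+^2+(a_j-1)_+^2\Big).$$
These gates have disjoint closed supports. The gate $\gamma_j$ equals $1$ near any point with $a_l\ge3$ for $l<j$ and $a_j\le1$.

**Stamps.** Let $\mathbb R^k\oplus\mathbb R^C$ have orthonormal basis $u_1,\dots,u_k,\xi_1,\dots,\xi_C$. For $x$ in this space, write $r_c=\langle x,\xi_c\rangle$. Let $E$ have an orthonormal basis consisting of a blank symbol $e_*$ and one symbol $e_S$ for each $S\subseteq[C]$.

Set $\delta=1/(kC)$ and $\iota=2^{-k/4}$. Divide $[\delta,2\delta]$ into $C+1$ intervals of equal length $\delta'$, with midpoints $t_i$. Define
$$\alpha_i(x)=\prod_c\Big(1-\psi\big(\big||r_c|-t_i\big|/\delta'\big)\Big),\qquad S_i(x)=\{c:|r_c|>t_i\},$$
$$\operatorname{st}(x)=\frac{\sum_i\alpha_i(x)\,(e_*+\iota e_{S_i(x)})}{\sum_i\alpha_i(x)}.$$
Some interval has no $|r_c|$ in its interior, so the denominator is at least $1$. Each $S_i$ is locally constant on the support of $\alpha_i$. Hence $\operatorname{st}$ is smooth, and its first two derivatives are bounded by $\iota(kC)^{O(1)}\le\delta$. Moreover, $1\le\|\operatorname{st}\|^2\le2$, and $\partial\operatorname{st}/\partial r_c=0$ when $r_c=0$.

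We say that $S_i(x)$ *occurs* at $x$ if $\alpha_i(x)>0$. At most $C+1$ sets occur, and each satisfies
$$\{c:|r_c|>2\delta\}\subseteq S\subseteq\{c:r_c\ne0\}.\tag{5}$$

**Records.** Put $E_0=\mathbb R$ and $E_j=\operatorname{Sym}(E_{j-1}\otimes E)$ for $1\le j\le2k$. Unfolding this definition embeds $E_{2k}$ in a tensor power of $E$, with $2^{2k-j+1}$ factors coming from level $j$.

Call the basis tensors of that power *words*. The *client set* of a word is the union of the sets in its symbols. Let $\Pi$ project onto the words whose client set has fewer than $N$ elements. Let $M_c$ multiply a word with client set $S$ by $C/|S|$ if $c\in S$ and $|S|\ge N$, and by zero otherwise. Then
$$0\preceq M_c\preceq\frac CN I,\qquad \frac1C\sum_cM_c=I-\Pi.\tag{6}$$
Define
$$\mu_c(\zeta)=\langle\zeta,M_c\zeta\rangle+1-\psi(\|\Pi\zeta\|).$$
By (6), the average $\bar\mu$ of these functions has universally bounded value and gradient on the unit ball. It satisfies $\bar\mu\ge\frac34$ on the unit sphere.

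**Objectives.** A point $q\in\mathbb R^D$ has $P$ blocks. Block $p$ consists of a work vector $x\in\mathbb R^k\oplus\mathbb R^C$, records $Z_j\in E_j$ for $1\le j\le2k$, an exit coordinate $w_p\in\mathbb R$, and a tag vector $v\in\mathbb R^C$. We usually suppress the block index. By convention, $w_0=3k$ and $\pi(Z_0)=1$.

Let $\Gamma_p=\gamma_p(w_1/k,\dots,w_P/k)$, except that $\Gamma_1\equiv1$ when $P=1$. In block $p$, define a target and seeds by
$$T=\Gamma_p\sum_{j\le k}\gamma_j(\|Z_1\|,\dots,\|Z_k\|)\,u_j,$$
$$Y_j=\begin{cases}\kappa\,\Gamma_p\,\psi(\|x-u_j\|)\,\big(\pi(Z_{j-1})\otimes\operatorname{st}(x)\big)^{\otimes2},&j\le k,\\[2pt] \kappa\,\big(\pi(Z_{j-1})\otimes e_*\big)^{\otimes2},&j>k.\end{cases}$$
The seeds are positive semidefinite and have norm at most $2\kappa$. Near any point, at most one $\Gamma_p$, one summand of $T$, and one $Y_j$ with $j\le k$ are non-zero.

Put $\ell_j=4$ for $j<2k$ and $\ell_{2k}=k$. Segment $p$ has four terms:
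$$G_p=\Phi(\|x-T\|)+\sum_{j=1}^{2k}\Big[\Phi(\|Z_j^-\|)-\phi_{\ell_j}\big(\|(Z_j+Y_j)^+\|\big)\Big]+\Phi(-w_p)-\phi_{3k}(w_p),$$
$$\operatorname{link}_{c,p}=-\lambda k\,\Gamma_p\,\mu_c\big(\pi(Z_{2k}/k)\big)\operatorname{sat}(w_p/k),$$
$$\operatorname{mask}_{c,p}=\rho^2\,\Gamma_p\operatorname{sat}(r_c/\rho),$$
$$\operatorname{tag}_{c,p}=\frac{\kappa\lambda^2}{P}\,\psi\Big(v_c+\frac38+\psi\big(2\|(w_{p-1},x,Z)\|/\kappa\big)\Big).$$
Let $F_c$ be their sum over $p$, and let $F=\frac1C\sum_cF_c$.

In type H, replies are exact gradients. In type S, the mask term is omitted. Instead, a reply of client $c$ has $\pm\rho\Gamma_p\xi_c$ added in block $p$, with a fresh uniform sign. The tags serve only to stop the server from magnifying tiny perturbations.

**Lemma 3 (Regularity).** *For admissible parameters:*

1. *Each $F_c$ is $O(1)$-smooth, $F(0)\le2$, and $F\ge-O(kP)$.*
2. *The heterogeneity $\frac1C\sum_c\|\nabla F_c-\nabla F\|^2$ is $O(C/N+\rho^2)$ in type H and $O(C/N)$ in type S. The noise variance in type S is at most $\rho^2$.*
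3. *Each $F_c$ is Lipschitz, each $F_c-F$ is bounded, and $\langle\nabla F(q),q\rangle$ is bounded below. These three bounds may depend on the parameters.*

The proof is in the Appendix.

**Lemma 4 (No early stationary point).** *If $w_P\le3k$, then $\|\nabla F\|>\lambda/2$.*

*Proof.* Suppose that $\|\nabla F\|\le\lambda/2$. In this proof, the constants in $O(\cdot)$ do not depend on $\kappa$ or $\lambda$.

Fix a block. Let $a$ be the gradient of $\Phi(\|\cdot\|)$ at $x-T$. Let $A_j$ be the gradient of $\phi_{\ell_j}(\|(\cdot)^+\|)$ at $Z_j+Y_j$. Let $-A_j'$ be the gradient of $\Phi(\|(\cdot)^-\|)$ at $Z_j$. Both $A_j$ and $A_j'$ are positive semidefinite. Hence the stacked vectors satisfy $\|A+A'\|^2\ge\|A\|^2+\|A'\|^2$.

The averaged link, mask and tag have $(x,Z)$-gradients of norm $O(\lambda)$. For the mask, this uses $\rho/\sqrt C\le\lambda$. Therefore
$$\nabla_xF=a-(D_xY)^\top A+O(\lambda),$$
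$$\nabla_ZF=-A-A'-(D_ZY)^\top A-(D_ZT)^\top a+O(\lambda).$$
The Jacobian $D_ZY$ is block subdiagonal, and $D_xY$ has at most one non-zero block. Both have norm $O(\kappa)$, while $\|D_ZT\|=O(1)$. Substituting the first equation into the second gives
$$\|A+A'\|\le O(\kappa)\|A\|+O(\lambda).$$
For small $\kappa$, the norms of $a,A,A'$ are thus $O(\lambda)$. For small $\lambda$, they are below $1$.

It follows that $\|x-T\|<\kappa/2$ and $\|Z_j^-\|<\kappa/2$. Moreover, each record is in one of two states:

- *Off:* $\|(Z_j+Y_j)^+\|<\kappa/2$, which gives $\|Z_j\|\le3\kappa\le1$.
- *On:* $\|(Z_j+Y_j)^+\|>\ell_j$, which gives $\|Z_j\|\ge\ell_j-1\ge3$.

These conclusions hold in every block. The gates $\Gamma_p$ have gradients $O(1/k)$, and $\|x\|\le2$. So the averaged mask is $O(\lambda)$ and the averaged link is $O(\lambda k)$ before gating. Consequently,
$$\partial_{w_p}F=-\Phi'(-w_p)-\phi_{3k}'(w_p)+O(\lambda).$$
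Thus each exit satisfies $|w_p|<\kappa/2$ or $w_p>3k$.

Suppose that $p$ is the first index with $|w_p|<\kappa/2$. Then all segment gates are locally constant, and $\Gamma_p=1$. Suppose next that $j$ is the first off record in block $p$. Then $\|\pi(Z_{j-1})\|=1$. If $j\le k$, we also have $T=u_j$ and $\psi(\|x-u_j\|)=1$. In either case $\|Y_j\|\ge\kappa$, and so
$$\|(Z_j+Y_j)^+\|\ge\Big\langle Z_j+Y_j,\frac{Y_j}{\|Y_j\|}\Big\rangle\ge\|Y_j\|-\|Z_j^-\|>\frac\kappa2.$$
This contradicts the record being off.

All records in block $p$ are therefore on, and $\|\pi(Z_{2k}/k)\|=1$. The link now gives $\partial_{w_p}F\le-\frac34\lambda+O(\lambda^2)<-\lambda/2$, a contradiction. Hence every $w_p$ exceeds $3k$. ∎

### B. One segment per epoch

Fix a block $p$ and $n\le C$ consecutive visits by distinct clients. Rename these clients $1,\dots,n$. We track what they reveal using subspaces $V^t$ of work vectors and families $\mathcal R_j^t$ of client sets. Initially $V^0=\{0\}$ and $\mathcal R_j^0=\emptyset$. Put
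$$W_j^t=\operatorname{span}\{e_*+\iota e_S:S\in\mathcal R_j^t\}\quad(j\le k),\qquad W_j^t=\mathbb Re_*\quad(j>k),$$
$$\mathcal Z_0^t=\mathbb R,\qquad \mathcal Z_j^t=\operatorname{Sym}(\mathcal Z_{j-1}^t\otimes W_j^t).$$
Let $\mathcal W^t$ be the subspace of block $p$ defined by
$$x\in V^t,\qquad Z_j\in\mathcal Z_j^t\ \text{ for all }j,\qquad w_p=0,\qquad v_c=0\ \text{ for }c>t.$$
Visit $t$ is *exact* if its query has block $p$ in $\mathcal W^{t-1}$ and all later blocks zero. Earlier blocks are arbitrary.

**Lemma 5 (Exact visits).** *There is a universal $c_1\in(0,1)$ with the following property. Suppose that*
$$N\le c_1k\rho^2\qquad\text{or}\qquad n<c_1k\rho^2.\tag{7}$$
*Along any sequence of exact visits, $V^t$ and $\mathcal R_j^t$ can be enlarged recursively so that block $p$ of reply $t$ lies in $\mathcal W^t$.*

*Proof.* When a query has $\|x-u_j\|<\frac12$, add to $\mathcal R_j$ all sets occurring at $x$. We maintain $V^t=\operatorname{span}(y_1,\dots,y_t)$, where
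$$y_l=\pm\rho\xi_l+\beta_l+\omega_l.\tag{8}$$
Here $\beta_l\in\mathbb R^k$ has norm at most a universal constant $B\ge1$, and $\omega_l\in\operatorname{span}(\xi_1,\dots,\xi_{l-1})$ has norm at most $\delta$.

Assume this holds before visit $t$. By (5) and (8), all recorded sets contain only clients preceding $t$.

*Step 1: the stamps name many clients.* Let $S\in\mathcal R_j^{t-1}$ come from the query $x=\sum_la_ly_l$. Its $\xi$-part $r$ has norm at most $\frac12$. Also,
$$\Big\|\sum_la_l\omega_l\Big\|\le\delta\sqrt C\,\|a\|\le\frac\rho2\|a\|.$$
Hence $\|a\|\le1/\rho\le1$. By (5), the restriction of $a$ to the complement of $S$ has norm at most $3\delta\sqrt C$. Those indices contribute at most $3\delta CB=3B/k\le\frac14$ to $\langle x,u_j\rangle$.

Since $\langle x,u_j\rangle\ge\frac12$, Cauchy–Schwarz on $S$ yields
$$\sum_{l\in S}\langle\beta_l,u_j\rangle^2\ge\frac{\rho^2}{16}.$$
Now choose any $S_j\in\mathcal R_j^{t-1}$ for each $j\le k$, and sum this inequality over $j$. Each client contributes at most $B^2$ in total. Therefore
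$$|S_1\cup\dots\cup S_k|\ge c_1k\rho^2,\qquad c_1=\frac1{16B^2}.\tag{9}$$

*Step 2: the link of client $t$ has zero gradient.* Let $\zeta=\pi(Z_{2k}/k)\in\mathcal Z_{2k}^{t-1}$. If $n<c_1k\rho^2$, then (9) forces some $\mathcal R_j^{t-1}$ to be empty, so $\zeta=0$.

Otherwise $N\le c_1k\rho^2$. The tensor $\zeta$ lies in a tensor product whose level-$j$ factors are $W_j^{t-1}$. Its words mention only earlier clients, so $M_t\zeta=0$. By (9), a word in $\Pi\zeta$ must be blank in all level-$j$ factors, for some $j\le k$. There are at least $2^k$ such factors.

Since $|\mathcal R_j^{t-1}|\le2C^2$, Cauchy–Schwarz bounds the squared norm of the projection of $e_*$ onto $W_j^{t-1}$ by
$$\sup_{a\ne0}\frac{(\sum_Sa_S)^2}{(\sum_Sa_S)^2+\iota^2\sum_Sa_S^2}\le\Big(1+\frac{\iota^2}{2C^2}\Big)^{-1}.$$
Operator norms multiply under tensor products. Bernoulli's inequality then gives
$$\|\Pi\zeta\|^2\le k\Big(1+\frac{\iota^2}{2C^2}\Big)^{-2^k}\le2kC^2\,2^{-k/2}<\frac1{16}.$$
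In both cases, $\mu_t(\zeta)=0$ and $\nabla\mu_t(\zeta)=0$. The link contributes nothing to the reply.

*Step 3: the other terms preserve the invariant.* Terms of earlier segments do not depend on block $p$, and those of later segments vanish near the query. The remaining terms are locally independent of $w_p$, so the exit component of the reply is zero. Its tag component is supported on coordinate $t$.

After the new sets are added, $Y_j\in\mathcal Z_j^t$. Hence the matrices $A_j,A_j'$ from Lemma 4 lie in $\mathcal Z_j^t$. Differentiating $\langle A_j,Y_j\rangle$ with respect to $\pi(Z_{j-1})$, with $A_j$ fixed, contracts $A_j$ in all but one copy of $E_{j-1}$. The result lies in $\mathcal Z_{j-1}^t$. The Jacobian of $\pi$ is a combination of the identity and $Z_{j-1}\otimes Z_{j-1}$, so it preserves this subspace. The target and the tag contribute only multiples of the records themselves.

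It remains to examine the work component. We have $a=\alpha(x-T)$ with $0\le\alpha\le4/\kappa$. At most one seed depends locally on $x$. It contributes $\Gamma_p$ times the sum of an $O(1)$ multiple of $x-u_j$ and a vector from $D\operatorname{st}(x)^\top$. The latter vector has norm at most $4\kappa\delta\le\delta$ and is supported where $r_c\ne0$. Since $r_t=0$, the mask contributes $\pm\Gamma_p\rho\xi_t$. The tag contributes a multiple of $x$.

Thus the work component is a multiple of $x$ plus $\Gamma_py_t$, with $y_t$ of the form (8). If $\Gamma_p=0$, take $y_t=\rho\xi_t$. This completes the induction. ∎

A run is *$(R,\eta)$-linear* if each query, and the output, has norm at most $R$ and lies within $\eta$ of the span of the replies already received.

We use the following direct consequence of the definitions:

> **(★)** If $|w_p|$ and the norms of all later blocks are at most $\kappa/20$, then all terms of later segments vanish near the point. In particular, the reply is zero in all later blocks.

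**Lemma 6 (Approximate visits).** *For each $R$ there is $\eta\in(0,\kappa/20]$ with the following property. In an $(R,\eta)$-linear run, suppose that all replies so far vanish in blocks $p,\dots,P$. Let the next $n$ visits be to distinct clients, with (7) satisfied. Then their replies vanish in all blocks after $p$, and an output produced at that time has $|w_p|<1$.*

*Proof.* We prove the following by induction, together with the vanishing of later blocks. Block $p$ of reply $t$ is a multiple of a vector $\tilde g_t$ whose tag component is exactly the unit vector $\mathbf e_t$, and
$$\operatorname{dist}(\tilde g_t,\mathcal W^t)\le H^t\eta.$$
Here $H\ge1$ depends on the instance and on $R$, but not on $\eta$ or the run.

Block $p$ of query $t$ is within $\eta$ of some $\sum_{l<t}a_l\tilde g_l$. Reading the tag coordinates shows that $|a_l|\le R+1$. Its distance from $\mathcal W^{t-1}$ is therefore at most
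$$\eta_t=\big(1+C(R+1)\big)H^{t-1}\eta.$$
In particular, $|w_p|,|v_t|\le\eta_t$. Later blocks have norm at most $\eta$. For small $\eta$, (★) applies.

Project block $p$ onto $\mathcal W^{t-1}$ and set later blocks to zero. This gives an exact query within $2\eta_t$ of the actual one. Use it, with the same noise sign, to define $\mathcal W^t$ by Lemma 5. There are two cases at the actual query.

- If $\|(w_{p-1},x,Z)\|\ge\kappa/4$, the tag component of the reply is $(\kappa\lambda^2/P)\psi'(v_t+\frac38)\mathbf e_t$. Its coefficient is bounded away from zero. Divide block $p$ of the reply by this coefficient to obtain $\tilde g_t$. For a fixed sign, replies are Lipschitz in the query. So $\operatorname{dist}(\tilde g_t,\mathcal W^t)$ is at most an instance-dependent constant times $\eta_t$.
- Otherwise $\Gamma_p=0$ nearby, and only the tag contributes to block $p$. Its gradient there is a multiple of $\mathbf e_t+\alpha(x,Z)$ with $|\alpha|=O(1)$. Take this vector as $\tilde g_t$. It lies within $O(\eta_t)$ of $\mathcal W^t$.

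A large enough $H$ closes the induction. Finally, choose $\eta$ so that $\eta_{C+1}\le\kappa/20$. The estimate for queries applies equally to the output. ∎

**Lemma 7 (Arbitrary servers).** *There is a universal $c_2\in(0,\lambda^2]$ with the following property. Take admissible parameters with*
$$kP\le c_2K,\qquad C/N\le c_2h,\qquad \rho^2\le\begin{cases}c_2h&\text{in type H},\\ c_2s&\text{in type S}.\end{cases}$$
*There is a random instance satisfying Assumptions 1–3 on which every server has $\|\nabla\mathcal L(\hat\theta)\|\ge2\epsilon$ with probability at least $9/10$, in either of these cases:*

- *(a) $N\le c_1k\rho^2$ and the server uses at most $P$ epochs;*
- *(b) the server makes fewer than $c_1k\rho^2$ visits, all to distinct clients.*

*Moreover, under (2), $\mathcal J^*=\Omega(K(1+\tau_{\max}))$ for all $\sigma,\nu\ge0$.*

The proof combines Lemmas 3, 4 and 6 with a random rotation. It is given in the Appendix.

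### C. The minimax number of rounds

**Theorem 2.** *Let Assumptions 1–4 and (2) hold.*

*(i) For a short run,*
$$\mathcal J^*=\Theta\Big(K\Big(1+\tau_{\max}+\frac{1+s+h}{J}\Big)\Big).$$

*(ii) For a long run, with $b=1+s+\min\{h,\sqrt C\}$,*
$$\mathcal J^*=\Theta\Big(\frac CJ+K\Big(1+\tau_{\max}+\frac{\min\{b(1+h),\sqrt{Cb}\}}{J}\Big)\Big).$$

*Proof.* Theorem 1 gives the upper bounds. Lemma 7, together with Fact 1 applied to identical clients, gives
$$\mathcal J^*=\Omega\big(K(1+\tau_{\max}+s/J)\big).\tag{10}$$

Suppose that $h<1/c_2$. Then $b_0,Q=O(1+s)$, and a long run has $C\le\Lambda=O(K(1+s))$. Suppose instead that $C<1/c_2^2$. Then $Q=O(1)$, and a short run has $b_0=O(1)$. In both situations, (10) suffices. We may therefore assume $h\ge1/c_2$ and $C\ge1/c_2^2$.

In all applications of Lemma 7, take $N=C/\min\{k,c_2h\}$. The condition on $N$ in (a) becomes
$$c_1k\rho^2\min\{k,c_2h\}\ge C.\tag{11}$$
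Below, $\rho^2$ is defined through a maximum. We use type S if $s$ attains it, and type H otherwise.

*One segment.* Take
$$P=1,\qquad k=\lfloor c_2K\rfloor,\qquad \rho^2=c_2\max\{s,\min\{h,C\}\}.$$
These parameters are admissible by (2).

For a short run, $h\le C$, so $\rho^2=\Theta(b_0)$. Also $c_1k\rho^2\le Kb_0\le C$, so the visits in question lie in the first epoch. Part (b) shows that $\Omega(Kb_0)$ visits are needed. With (10), this proves (i).

For a long run, the left side of (11) is $\Omega(\min\{\Lambda,KC\})=\Omega(C/c_0)$. Thus (11) holds for small $c_0$, and part (a) gives $\mathcal J^*\ge C/J$.

*Many segments.* For a large universal constant $c_3$, take
$$k=\lceil c_3C/Q\rceil,\qquad \rho^2=c_2\max\{s,\min\{h,\sqrt C\}\},\qquad P=\lfloor c_2K/k\rfloor.$$
Then $\rho^2=\Theta(b)$. By (2), $b=O(C/\ln^2(2C))$, so $k\ge c_3\sqrt{C/b}\ge k_0\ln(2C)$. In type H, $b\le3\sqrt C$, which gives $k\ge C^{1/4}\ge\rho$.

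The left side of (11) is
$$\Omega\big(\min\{k^2b,\ kb(1+h)\}\big)=\Omega(c_3C),$$
with a hidden constant independent of $c_3$. So (11) holds for large $c_3$.

If $P\ge1$, part (a) gives $\mathcal J^*\ge PC/J=\Omega(KQ/J)$. If $P=0$, then $KQ=O(C)$, and the one-segment bound gives the same conclusion. Combining this with (10) and $\mathcal J^*\ge C/J$ proves (ii). ∎

The second condition in (2) excludes only a noise-dominated regime. If $s>C/\ln^2(2C)$, averaging over whole epochs takes $O(K(1+\tau_{\max}+(C+s)/J))$ rounds. This matches (10) within $O(\ln^2(2C))$, and within a constant once $s\ge C$.

## VI. Comparison of the Sampling Schemes

With independently sampled cohorts, averaging $O(b_0)$ replies gives an unbiased gradient estimate of variance at most $\epsilon^2/2$. By Lemma 2, minibatch SGD then needs
$$O\big(K(1+\tau_{\max}+b_0/J)\big)$$
rounds, for every $C$. Without replacement, this rate is optimal for short runs and can be unattainable for long ones.

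**Corollary 1.** *Let $J=1$ and $\sigma=\tau_{\max}=0$. Fix $L,\Delta,\nu>0$ with $L\Delta\ge2\nu^2/c_0$, and put $C=\lceil\nu^6/\epsilon^6\rceil$. For all sufficiently small $\epsilon$, the optimal number of visits without replacement is $\Theta(L\Delta\nu^4/\epsilon^6)$. SGD with replacement needs only $O(L\Delta\nu^2/\epsilon^4)$, which is smaller by a factor of order $C^{1/3}$.*

*Proof.* We have $K\ge2h/c_0$, so $\Lambda\ge Kh^2\ge C/c_0$. Conditions (2) hold for small $\epsilon$. Finally, $Q=\Theta(h^2)$ and $C=O(Kh^2)$. Apply Theorem 2(ii). ∎

**Corollary 2.** *Consider stochastic optimization with independent samples, each queried at one point. Assume that every sample loss is $L$-smooth, the gradient variance is at most $\nu^2$, and the initial gap is at most $\Delta$. For fixed $L,\Delta,\nu>0$ and all sufficiently small $\epsilon$, the optimal number of samples is $\Theta(L\Delta\nu^2/\epsilon^4)$.*

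*Proof.* SGD gives the upper bound. For the lower bound, use type H with
$$P=1,\qquad k=\lfloor c_2K\rfloor,\qquad \rho^2=c_2h,\qquad N=C=\lceil10K^2h^2\rceil.$$
These parameters satisfy the conditions of Lemma 7 for small $\epsilon$. Let a sample be a uniformly random client. Fewer than $c_1k\rho^2\le Kh$ samples are distinct with probability at least $9/10$. Conditional on such a sequence, Lemma 7(b) applies. The output therefore has gradient norm at least $2\epsilon$ with probability at least $4/5$. ∎

Theorem 2 also settles the worst-case role of staleness. The bound stated in [1, Theorem 1] does not involve $\tau_{\max}$. A term of order $K\tau_{\max}$ is nevertheless unavoidable, even for one local step and $\sigma=\nu=0$. Algorithm 1 attains it by waiting, so no staleness-aware weighting improves the worst case by more than a constant.

## VII. Conclusion

We determined the minimax number of rounds for non-convex asynchronous FL with once-per-epoch participation and one gradient per visit. The server must combine many replies to learn each new direction. In doing so, it can be forced to record their origin in the model. Once enough clients are recorded, the unused ones no longer represent the population. This limits the progress per epoch for every aggregation rule.

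The results are worst-case and dimension-free, and the hard instances have very large dimension. They do not cover clients that evaluate gradients at several different points during one visit. We have also not determined the transition inside the window $c_0C<\Lambda<C/c_0$.

## VIII. Appendix

### A. Proof of Lemma 3

*Smoothness.* The maps $\pi$, $\operatorname{st}$ and $\gamma_j$ are bounded and have universally bounded, Lipschitz derivatives. The same holds for $\gamma_j(\|Z_1\|,\dots,\|Z_k\|)$. Indeed, near its support, the sum inside $\psi$ has gradient of norm at most $2$, and each summand is $O(1)$-smooth in its own block.

The outer functions in $G_p$ are $O(1/\kappa)$-smooth, because $Z\mapsto Z^\pm$ is $1$-Lipschitz and $\Phi',\phi_\ell'$ vanish below $\kappa/4$. Their gradients have norm at most $1$ in each block. The collection of all targets and seeds is $O(1)$-Lipschitz. Near any point, at most one target and one seed with $j\le k$ are non-zero, and the other seeds depend on different records. The chain rule therefore shows that $\sum_pG_p$ is $O(1)$-smooth.

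The gate $\Gamma_p$ has gradient $O(1/k)$ and is $O(1/k^2)$-smooth. By (6), the link is $O(C/(Nk))$-smooth. The mask is $O(1+\rho^2/k^2)$-smooth, and $O(1)$-smooth when $P=1$. These constants are $O(1)$ by admissibility, and only one segment gate is locally active. The sum of the tags is also $O(1)$-smooth.

*Values.* At the origin, the only positive terms are $\Phi(1)\le1$ and the tags, whose total is at most $1$. In each block, the $\phi$-terms total at most $12k$, and the averaged link is at least $-4\lambda k$. The averaged mask is at least $-\lambda\|x\|$, while $\Phi(\|x-T\|)\ge\|x\|-2$. This proves part 1.

*Heterogeneity.* Only the link, mask and tag depend on the client. The mask has gradient $O(\rho)$, and the tags have total gradient $O(1)$. The link has gradient $O(1+\|M_c\zeta\|)$, where $\zeta=\pi(Z_{2k}/k)$. By (6),
$$\frac1C\sum_c\|M_c\zeta\|^2\le\frac CN\cdot\frac1C\sum_c\langle\zeta,M_c\zeta\rangle\le\frac CN.$$
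The noise in type S is non-zero in at most one block. This proves part 2.

*Behaviour at infinity.* Every term has bounded gradient, and every client-dependent term is bounded. For $\langle\nabla F(q),q\rangle$, consider the contributions separately, using the notation of Lemma 4.

- The terms $\Phi(\|Z_j^-\|)$ and $\Phi(-w_p)$ contribute non-negatively, and $\langle a,x\rangle\ge-1$.
- The quantity $\langle A_j,Z_j\rangle$ is bounded, because $A_j=0$ when $\|(Z_j+Y_j)^+\|\ge\ell_j+1$.
- Dependence through $\pi$ contributes a bounded amount, because $D\pi(Z)Z=0$ for $\|Z\|\ge\frac12$.
- Every remaining partial derivative vanishes when the corresponding variable is large.

This proves part 3. ∎

### B. Proof of Lemma 7

*Embedding.* Let $U:\mathbb R^D\to\mathbb R^d$ be a uniformly random linear isometry. Define
$$f_c(\theta)=\psi(\|\theta\|/R)\,F_c(U^\top\theta)+\frac\varsigma2\|\theta\|^2,\qquad f=\frac1C\sum_cf_c.$$
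In type S, the noise is multiplied by $\psi(\|\theta\|/R)U$.

For $\|\theta\|<R/4$ and $q=U^\top\theta$,
$$\|\nabla f(\theta)\|^2\ge\|\nabla F(q)+\varsigma q\|^2\ge\|\nabla F(q)\|^2+2\varsigma\langle\nabla F(q),q\rangle.$$
By Lemmas 3 and 4, a small enough $\varsigma\in(0,1]$ ensures $\|\nabla f(\theta)\|\ge\lambda/4$ whenever $w_P\le3k$.

The gradient of the first term of $f_c$ is bounded uniformly in $R\ge1$. For large $R$, we therefore have $\|\nabla f(\theta)\|\ge1$ whenever $\|\theta\|\ge R/4$. By part 3 of Lemma 3, derivatives of the cutoff change the smoothness constant and the vectors $\nabla f_c-\nabla f$ by amounts tending to zero as $R\to\infty$. Fix $R$ large enough that parts 1 and 2 of that lemma hold for the $f_c$. Then take $\eta$ from Lemma 6.

*Every server is nearly linear.* This is the rotation argument of [17], [21], [22]. Fix all randomness other than $U$. Let $\theta_1,\dots,\theta_n$ be the queries followed by the output, where $n$ is a bound on their number that does not depend on $d$. A query of norm above $R$ has the known reply $\varsigma\theta$, so replace it by a query at $0$ whose reply is ignored. Replace an output of norm above $R$ by $0$ as well, since it already has a large gradient.

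Let $g_l$ be the reply of the unrotated instance at $U^\top\theta_l$. Reveal $U^\top\theta_l$ when the query is sent, and reveal $Ug_l$ when its reply arrives. This information determines everything the server sees.

Let $X_t$ be the span of the earlier queries and the received vectors $Ug_l$ just before query $t$. Given the revealed information, the law of $U$ is invariant under orthogonal maps of $\mathbb R^d$ that fix $X_t$ pointwise. This follows by induction: each observation restricts the invariance group to the stabilizer of one more vector.

Let $o_t$ be the normalized component of $\theta_t$ orthogonal to $X_t$, or zero if that component vanishes. Invariance gives
$$\mathbb E\|U^\top o_t\|^2\le\frac D{d-2n}.$$
Put $\eta'=\min\{\frac12,\eta/(2R)\}$. For large $d$, Markov's inequality gives $\sum_t\|U^\top o_t\|^2\le\eta'^2$ with probability at least $9/10$.

The non-zero $o_t$ are orthonormal. Write $\theta_t=o+Ug$, with $o\in\operatorname{span}(o_1,\dots,o_t)$ and $g$ in the span of the received $g_l$. On the event above, $\|U^\top o\|\le\eta'\|o\|$, and so
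$$R\ge\|(I-UU^\top)o\|\ge\|o\|/2.$$
Hence $\|U^\top\theta_t-g\|\le2R\eta'\le\eta$. The points $U^\top\theta_t$ form an $(R,\eta)$-linear run.

In case (a), apply Lemma 6 to block $p$ in epoch $p$, for $p=1,\dots,P$. In case (b), apply it once with $p=1$. In both cases the output has $|w_P|<1$, and hence $\|\nabla f(\hat\theta)\|\ge\lambda/4$.

*Scaling.* Let $\ell$ be a universal smoothness bound for the $f_c$, and let $\alpha=8\epsilon/\lambda$. Set
$$\mathcal L_c(\theta)=\frac{\alpha^2\ell}{L}\,f_c\Big(\frac{L\theta}{\alpha\ell}\Big),$$
and multiply the noise by $\alpha$. These objectives are $L$-smooth, and their gradients are scaled by $\alpha$. The initial gap is $O(\epsilon^2kP/L)$. For small $c_2$, Assumptions 1–3 follow from Lemma 3, and the gradient threshold becomes $2\epsilon$.

*Staleness.* Take the type S construction with one client, $N=1$, $k=\lceil k_0\rceil$ and $P=\lfloor c_2K/k\rfloor$. Remove its noise and give this objective to every client. Delay every reply by exactly $\tau_{\max}$ rounds.

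By (★) and induction on $p$, in an $(R,\eta)$-linear run, all queries in the first $p(1+\tau_{\max})$ rounds have blocks $p,\dots,P$ of norm at most $\eta$. An output after fewer than $P(1+\tau_{\max})$ rounds therefore has $|w_P|<1$. The same embedding and scaling give $\mathcal J^*=\Omega(K(1+\tau_{\max}))$. ∎
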